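# On a short proof of the stability and quasi-stability radius formulas for a vector combinatorial problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear criteria of a vector combinatorial problem are split into groups, and a trajectory is called efficient if it is Pareto optimal for at least one group. A short self-contained proof is given of the formulas of Emelichev, Gurevsky and Platonov for the stability radius (when some trajectory is inefficient) and the quasi-stability radius in the $l_\infty$-metric. Both are derived from one lemma: a certain minimax function maps every open ball of matrices onto an open interval of the same radius.

**Mathematics subject classification:** 90C29, 90C31.

**Keywords and phrases:** Vector combinatorial optimization, parametric optimality principle, dominance margin, stability radius, quasi-stability radius.

## 1 Problem statement

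We work in the setting of [1], with shorter notation. Let $N_m=\{1,\dots,m\}$, and let $T\subseteq 2^{N_m}$ be a family of at least two sets, called *trajectories*. A matrix $X=[x_{ij}]\in\mathbf R^{n\times m}$, $n\ge1$, defines the criteria

$$f_i(t,X)=\sum_{j\in t}x_{ij},\qquad i\in N_n,$$

to be minimized over $T$. An empty sum equals zero. Put

$$g_i(t,t',X)=f_i(t,X)-f_i(t',X),\qquad \Delta(t,t')=|t\setminus t'|+|t'\setminus t|.$$

Fix a partition of $N_n$ into nonempty groups $J_1,\dots,J_s$. For a given $X$, we say that $t'$ *dominates* $t$ on $J_k$ if $g_i(t,t',X)\ge0$ for all $i\in J_k$, with at least one strict inequality. A trajectory is *efficient* if there is a group on which no trajectory dominates it. Denote the set of efficient trajectories by $E(X)$; in [1] it is written $T^n(X,J_1,\dots,J_s)$. This set is nonempty, since it contains every minimizer of $\sum_{i\in J_1}f_i(t,X)$.

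For $s=1$, the set $E(X)$ is the Pareto set $P^n(X)$. For $s=n$, it is the set $C^n(X)$ of *jointly-extremal* trajectories, those that minimize at least one criterion.

From now on, $A\in\mathbf R^{n\times m}$ is a fixed initial matrix and $E=E(A)$. For $\varepsilon>0$, the perturbed matrices form the open ball

$$U(\varepsilon)=\{A+B:\ \|B\|<\varepsilon\},\qquad \|B\|=\max_{i,j}|b_{ij}|.$$

We use the convention $\sup\emptyset=0$.

## 2 Stability radius

As in [1], the *stability radius* is

$$\rho_1=\sup\Xi_1,\qquad \Xi_1=\{\varepsilon>0:\ \forall X\in U(\varepsilon)\ \ (E(X)\subseteq E)\}.$$

If $E=T$, then $\rho_1=\infty$. Otherwise the problem is called *nontrivial*.

For $t\in T$ and a nonempty set $S\subseteq T\setminus\{t\}$, define the *margin*

$$\mu(t,S,X)=\min_{k\in N_s}\ \max_{t'\in S}\ \min_{i\in J_k}\ \frac{g_i(t,t',X)}{\Delta(t,t')}.$$

If the margin is positive, then $t$ is dominated on every group. Thus

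$$\mu(t,S,X)>0\ \Rightarrow\ t\notin E(X).\tag{1}$$

**Lemma.** *As $X$ runs over $U(\varepsilon)$, the values of $\mu(t,S,X)$ form exactly the open interval with centre $\mu(t,S,A)$ and radius $\varepsilon$.*

**Proof.** Replacing $A$ by $A+B$ adds to each fraction in the margin the arithmetic mean of the $\Delta(t,t')$ numbers

$$b_{ij}\ \ (j\in t\setminus t'),\qquad -b_{ij}\ \ (j\in t'\setminus t).$$

So every fraction, and hence the margin, changes by at most $\|B\|$. Given $\alpha\in(-\varepsilon,\varepsilon)$, take $b_{ij}=\alpha$ for $j\in t$ and $b_{ij}=-\alpha$ for $j\notin t$. Then all the means equal $\alpha$, so the margin changes by exactly $\alpha$. □

**Theorem 1** [1]. *For any $n\ge1$ and any partition $J_1,\dots,J_s$, the stability radius of a nontrivial problem is*

$$\rho_1=\min_{k\in N_s}\ \min_{t\in T\setminus E}\ \max_{t'\in E}\ \min_{i\in J_k}\ \frac{g_i(t,t',A)}{\Delta(t,t')}.\tag{2}$$

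**Proof.** The right-hand side of (2) is $\varphi=\min_{t\in T\setminus E}\mu(t,E,A)$. For every matrix $X$,

$$\forall t\in T\setminus E\ \ (\mu(t,E,X)>0)\quad\Rightarrow\quad E(X)\subseteq E\quad\Rightarrow\quad\forall t\in T\setminus E\ \ (\mu(t,E,X)\ge0).\tag{3}$$

The first implication follows from (1). For the second, fix $t\in T\setminus E$ and $k\in N_s$. Among the trajectories $t'$ with $g_i(t,t',X)\ge0$ for all $i\in J_k$ (they include $t$), take one that minimizes $\sum_{i\in J_k}f_i(t',X)$. Nothing dominates it on $J_k$, so it lies in $E(X)\subseteq E$, as required.

Taking $X=A$ in (3) gives $\varphi\ge0$. Now require each of the three conditions in (3) for all $X\in U(\varepsilon)$. By the Lemma, both outer conditions become $\varepsilon\le\varphi$, because an open interval lies in $(0,\infty)$, or in $[0,\infty)$, exactly when its left endpoint is nonnegative. The middle condition becomes $\varepsilon\in\Xi_1$. Hence $\Xi_1=(0,\varphi]$ and $\rho_1=\varphi$. □

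Setting $s=1$ and $s=n$ recovers two earlier formulas.

**Corollary 1** [2]. *If $s=1$ and $P^n(A)\ne T$, then*

$$\rho_1=\min_{t\in T\setminus P^n(A)}\ \max_{t'\in P^n(A)}\ \min_{i\in N_n}\ \frac{g_i(t,t',A)}{\Delta(t,t')}.$$

**Corollary 2** [3]. *If $s=n$ and $C^n(A)\ne T$, then*

$$\rho_1=\min_{i\in N_n}\ \min_{t\in T\setminus C^n(A)}\ \max_{t'\in C^n(A)}\ \frac{g_i(t,t',A)}{\Delta(t,t')}.$$

For $n=1$, both reduce to the scalar formula of Leontev [4].

## 3 Quasi-stability radius

The *quasi-stability radius* [1] is defined by the opposite inclusion:

$$\rho_2=\sup\Xi_2,\qquad \Xi_2=\{\varepsilon>0:\ \forall X\in U(\varepsilon)\ \ (E\subseteq E(X))\}.$$

It is obtained from the right endpoint of the interval in the Lemma.

**Theorem 2** [1]. *For any $n\ge1$ and any partition $J_1,\dots,J_s$, the quasi-stability radius is*

$$\rho_2=\min_{t\in E}\ \max_{k\in N_s}\ \min_{t'\in T\setminus\{t\}}\ \max_{i\in J_k}\ \frac{g_i(t',t,A)}{\Delta(t,t')}.\tag{4}$$

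**Proof.** Write $\mu_t(X)=\mu(t,T\setminus\{t\},X)$. Since $g_i(t',t,A)=-g_i(t,t',A)$, the right-hand side of (4) is $\xi=\min_{t\in E}(-\mu_t(A))$.

If $\mu_t(X)<0$, there is a group within which every other trajectory is worse than $t$ in some criterion, so $t\in E(X)$. Together with (1), this gives

$$\forall t\in E\ \ (\mu_t(X)<0)\quad\Rightarrow\quad E\subseteq E(X)\quad\Rightarrow\quad\forall t\in E\ \ (\mu_t(X)\le0).$$

Taking $X=A$ gives $\xi\ge0$. When required for all $X\in U(\varepsilon)$, both outer conditions become $\varepsilon\le\xi$ by the Lemma. Hence $\Xi_2=(0,\xi]$ and $\rho_2=\xi$. □

**Corollary 3** [5]. *If $s=1$, then*

$$\rho_2=\min_{t\in P^n(A)}\ \min_{t'\in T\setminus\{t\}}\ \max_{i\in N_n}\ \frac{g_i(t',t,A)}{\Delta(t,t')}.$$

**Corollary 4** [1]. *If $s=n$, then*

$$\rho_2=\min_{t\in C^n(A)}\ \max_{i\in N_n}\ \min_{t'\in T\setminus\{t\}}\ \frac{g_i(t',t,A)}{\Delta(t,t')}.$$

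We close with a comparison with earlier work. The simplest previous proof of (2) and (4) known to us is the original one [1]. It establishes four inequalities separately, each time unfolding a nested minimax into chosen trajectories and indices and following these through a perturbation. It also builds two perturbing matrices, treats $\varphi=0$ and $\xi=0$ apart, and splits into two cases according to whether a chosen trajectory becomes efficient. Here the only perturbation calculation is the Lemma, which does not involve efficiency, and efficiency is examined only at one matrix at a time. The four estimates and all the case distinctions disappear. Ties need no attention because the interval in the Lemma is open.

The elementary ingredients are known; the contribution is the reduction of both theorems to the Lemma. The bound by $\|B\|$ and perturbations by $\pm\alpha$ are used in [1]. For one criterion, such perturbations also underlie the algorithms of Chakravarti and Wagelmans [6] and Friedlander's description of the radius of a unique optimum by translated cones [7, Lemma 2.4]. Minimizing a sum, as in the proof of (3), is the standard argument for the external stability of a finite Pareto set [8], a property that [1] invokes by citation. The Lemma is close to the observation of Crandall and Tartar [9] that a monotone map commuting with the addition of constants is nonexpansive in the supremum norm. Testing efficiency by the sign of such a function is familiar from nonlinear scalarization [10].

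For integer linear problems with the same optimality principle and Hölder norms, Emelichev and Nikulin obtained lower and upper bounds on the radii of strong stability [11] and quasi-stability [12]. That setting is not treated here.
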